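# Robust Sampled-Data Control with Temporal Logic Specifications Is $\Sigma^1_2$-Complete for Continuous and Bounded-Gain Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-data control with linear temporal logic specifications is known to be decidable up to arbitrarily small margins in the disturbance and the labels, provided the controller may be discontinuous. We determine the complexity of this problem when the input must be a continuous function of the measurement history, or a Lipschitz function with a prescribed gain. For computable, globally Lipschitz dynamics and polyhedral labels, the problem is $\Sigma^0_1$-complete for co-safe formulas, $\Sigma^1_1$-complete for recurrence formulas, and $\Sigma^1_2$-complete for all formulas. The lower bounds hold for every plant with an interior equilibrium whose linearization is stabilizable and has a nonzero input matrix. For such a plant we fix a small sampling period, suitable labels, initial states and margins, and a sufficiently large gain, and only the formula varies. For the computable plants among these, some formula is robustly realized by a bounded-gain controller but by no computable continuous controller. We give explicit constants for the scalar integrator.

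## I. Introduction

Abstraction-based control replaces a plant by a finite transition system, solves a game on it, and implements the solution through a quantizer. Liu [1] proved that this loses nothing up to robustness. Given a nonlinear system on a compact domain, a sampling period and a formula of linear temporal logic (LTL), an algorithm either constructs a controller or certifies that none exists under slightly larger disturbances and slightly stricter labels. This supports the view that undecidability in control is an artefact of infinite precision.

The controllers obtained in this way are discontinuous. Linear, gain-scheduled and recurrent neural controllers are continuous, and designs often prescribe a bound on their incremental gain. Even digital hardware depends continuously on its inputs, which is the cause of metastability [2]. It is therefore natural to ask whether robust decidability survives a requirement of continuity or bounded gain.

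We show that it does not, and we determine the exact degree of unsolvability. For computable, globally Lipschitz dynamics, polyhedral labels and controllers with unrestricted memory, the result is as follows.

| Formulas | Robust realizability with continuity or a gain bound |
|---|---|
| co-safe | $\Sigma^0_1$-complete |
| recurrence | $\Sigma^1_1$-complete |
| all of LTL without "next" | $\Sigma^1_2$-complete |

Here $\Sigma^0_1$ is the class of the halting problem, and $\Sigma^1_1$ and $\Sigma^1_2$ are the first two levels of the analytical hierarchy. In the last two rows, neither realizability nor unrealizability has a sound and robustly complete system of finitely checkable certificates.

The difficulty does not come from the dynamics. The lower bounds hold near any interior equilibrium with a stabilizable linearization and a nonzero input matrix, for example for $x'=u$ on the line. They use one suitable choice of labels, initial set, sampling period, margins and gain for all formulas. Every formula in the reduction is realized by a controller that makes one comparison at time zero and then tracks an eventually periodic reference.

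The proof reads each trajectory as the tape of a Turing machine. Under a continuous controller, the tape changes continuously with the initial state, and the formula forces these changes to follow the machine. Infinitely many changes can occur as the initial state crosses an interval. The machine can thus complete a depth-first search of the infinite binary tree. By compactness, every infinite branch then appears on some trajectory, where the formula can test it. To keep the gain bounded, the controller uses the plant as a noisy amplifier.

### A. Related work

Temporal logic control is decidable for controllable discrete-time linear systems with suitable partitions [3]. Robust completeness was established for nonlinear systems in [4], [1], for specification-guided synthesis in [5], and for stochastic systems in [6]. Robustness plays a similar role in verification [7], [8]. None of these results requires a continuous controller.

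Topological obstructions to continuous feedback are classical; see [9], [10]. Stability of polynomial vector fields has recently been shown undecidable [11], [12]. There the vector field is the input of the problem and is taken exactly. The closest earlier result known to us in which undecidability survives a robustness gap is that of Franek and Krčál [13] on systems of equations. It rests on the extension problem for maps of higher-dimensional complexes [14] and stays within the arithmetical hierarchy. Our lower bounds hold for one fixed scalar plant and go beyond that hierarchy.

Several ideas in the proof are borrowed. Post [15] observed that a deterministic machine can be simulated by reversible rewriting. Wrochna [16] simulated such rewriting by changes of single symbols under local constraints, and Section III-C is a variant of his encoding. Chains of indistinguishable plays serve a similar purpose in distributed synthesis [17], [18], where high undecidability and noncomputable strategies are also known [19]. Encoding trees by questions about paths is familiar from descriptive set theory [20]. Requiring correctness under every rounding of an intermediate value is the principle of metastability-containing circuits [21]. To our knowledge, the infinite search of Section III-B, its realization with a fixed gain, and the resulting classification are new.

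## II. Problem Formulation

### A. Continuous-time control system

Consider the system
$$x'=f(x,u),\qquad x(0)\in X_0\subset\mathbb R^n,\quad u\in U\subset\mathbb R^m, \tag{1}$$
where $f$ is locally Lipschitz and $X_0$ and $U$ are compact. We use the maximum norm and write $\mathbb B$ for its closed unit ball.

A *strategy* with sampling period $T$ is a map $\sigma$ from finite sequences of states to $U$. It applies $u_i=\sigma(x_0,\dots,x_i)$ on $[iT,(i+1)T)$, where $x_i=x(iT)$. It has *gain* $K<\infty$ if
$$|\sigma(x_0,\dots,x_i)-\sigma(\tilde x_0,\dots,\tilde x_i)|\le K\max_{j\le i}|x_j-\tilde x_j|$$
for all $i$ and all arguments. It has *gain* $\infty$ if it is continuous for each $i$.

### B. $\delta$-perturbed control system

For $\delta\ge0$, the system $\mathcal S_\delta$ is the inclusion $x'\in f(x,u)+\delta\mathbb B$ with $x(0)\in X_0$. Its trajectories are locally absolutely continuous and satisfy the inclusion almost everywhere.

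### C. Specifications and labelling function

Formulas are built from atomic propositions, **true** and **false** by $\wedge$, $\vee$, until ($\mathcal U$) and release ($\mathcal R$). As in [1], negations are absorbed into the propositions and the semantics is in continuous time; see the Appendix. A formula is *co-safe* if it contains no $\mathcal R$. It is a *recurrence formula* if no $\mathcal R$ occurs in the scope of a $\mathcal U$. These are syntactic versions of classes in [22].

A labelling function $L$ assigns to each state the propositions true there. Its *$\varepsilon$-strengthening* is
$$L_\varepsilon(x)=\bigcap_{\tilde x\in x+\varepsilon\mathbb B}L(\tilde x).$$
A strategy *realizes* $(\varphi,L)$ for $\mathcal S_\delta$ if all its controlled trajectories exist for all $t\ge0$ and satisfy $(\varphi,L)$.

### D. Robust decidability of continuous control

**Problem 1 (Robust realizability with gain $K$).** Given (1), $T$, $\varphi$, $L$, numbers $\delta_2>\delta_1\ge0$ and $\varepsilon>0$, and $K\in(0,\infty]$, select a true statement among the following:

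- (a) some strategy of gain $K$ realizes $(\varphi,L)$ for $\mathcal S_{\delta_1}$;
- (b) no strategy of gain $K$ realizes $(\varphi,L_\varepsilon)$ for $\mathcal S_{\delta_2}$.

This is Problem 1 of [1] with a restriction on the strategies. A set of instances *solves* the problem if (a) holds inside it and (b) holds outside it. For a class $\mathcal C$, the problem is *$\mathcal C$-hard* if every solving set is $\mathcal C$-hard under many-one reductions. It is *$\mathcal C$-complete* if, in addition, some solving set lies in $\mathcal C$.

The class $\Sigma^0_1$ consists of the computably enumerable sets. By Kleene's normal form [23, Ch. 16], the $\Sigma^1_1$ and $\Sigma^1_2$ sets of integers are, respectively, those of the forms
$$\{e:\exists g\,\forall j\ Q(e,g|j)\},\qquad \{e:\exists g\,\forall g'\,\exists j\ Q(e,g|j,g'|j)\}. \tag{2}$$
Here $Q$ is decidable, $g,g'$ range over $\mathbb N^{\mathbb N}$, and $g|j$ is the prefix of length $j$.

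The lower bounds use the first assumption below, and the upper bounds use the second.

**Assumption 1.** There is a pair $(x^*,u^*)$ with $f(x^*,u^*)=0$ and $u^*\in\operatorname{int}U$, near which $f$ is $C^1$. The linearization $(A,B)$ at this pair is stabilizable, and $B\ne0$.

**Assumption 2.** The map $f$ is computable and globally Lipschitz with a given constant. The sets $X_0$ and $U$ are rational boxes, and each proposition is a Boolean combination of rational half-spaces. The numbers $T,\delta_1,\delta_2,\varepsilon$, and $K$ if finite, are rational.

**Remark 1.** In [1], trajectories must also remain in a compact set $X$. We regard this as part of the formula. Our lower bounds hold under either convention if $x^*\in\operatorname{int}X$, because the strategies we construct can keep the state in any given neighbourhood of $x^*$.

## III. Pulse Trains and Relay Machines

### A. Pulse trains

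Let $y:[0,\infty)\to\mathbb R$ be continuous.

**Definition 1.** A *train* of length $q\ge0$ consists of times
$$0\le t_0\le c_1<d_1\le t_1\le\dots\le c_q<d_q\le t_q$$
such that:

- $y(t_j)\le1$ for all $j$;
- on each *pulse* $[c_j,d_j)$, we have $y>2$ everywhere and $y\ge4$ somewhere;
- $y<3$ on the rest of $[0,t_q]$.

The train *ends* at $t_q$. The *height* $h_j$ is the maximum of $y$ on the $j$th pulse.

The maximum is attained because $y(d_j)<3$. Any time $t\le t_q$ with $y(t)\le1$ is the end of a train formed by the pulses before $t$.

**Proposition 1.** Let $y$ and $\tilde y$ have trains of length $q$ ending at $t_q$ and $\tilde t_q$. If $|y-\tilde y|\le\eta\le1$ on $[0,\min(t_q,\tilde t_q)]$, then $|h_j-\tilde h_j|\le\eta$ for all $j\le q$.

*Proof.* Assume $q\ge1$ and $\tilde t_q\le t_q$. Call $t\le\tilde t_q$ *high* if one of the signals is at least $4$ at $t$. Both are then at least $3$, so $t$ lies in a pulse of each.

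These two pulses have the same index. Suppose that $t$ lies in pulse $j$ of $y$, and pick a high time in each earlier pulse of $y$. The resulting $j$ high times are separated by $t_1,\dots,t_{j-1}$, where $\tilde y\le2$. They therefore lie in different pulses of $\tilde y$, so the index of $t$ for $\tilde y$ is at least $j$. The reverse inequality is proved in the same way.

In particular, the two last pulses meet. Since $y(\tilde t_q)\le2$, the last pulse of $y$ ends by $\tilde t_q$. Hence a maximum point of pulse $j$ of either signal is high and lies in pulse $j$ of the other. The estimate follows. ∎

Taking $\eta=0$ shows that the heights do not depend on the choice of train.

Set $D_0=[4,6]$, $D_1=[8,10]$, $D_*=[4,10]$ and $D_\#=[11,13]$. For such an interval $D=[D^-,D^+]$, let $\pi_D=(y>2)\wedge(y\le D^+)$ and
$$\langle D\rangle\psi=(y<3)\,\mathcal U\Big(\pi_D\,\mathcal U\big((y\ge D^-)\wedge\big(\pi_D\,\mathcal U\,((y<3)\,\mathcal U\,((y\le1)\wedge\psi))\big)\big)\Big).$$
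If this formula holds at the end of a train, its witnesses extend the train by one pulse with height in $D$, and $\psi$ holds at the new end.

Fix $k\ge1$. A *cell* is a *marker* pulse, with height in $D_\#$, followed by $k$ *data* pulses, with heights in $D_*$. A *rounding* assigns to each data pulse a bit $\omega_j$ such that
$$|h_j-5-4\omega_j|\le5/2. \tag{3}$$
A height in $D_0$ or $D_1$ forces the bit $0$ or $1$, respectively. Two heights in $D_*$ that differ by at most $1/2$ admit a common bit. Two consecutive cells *lie in* $E\subset\{0,1\}^{2k}$ if all their roundings do.

Define
$$[E]=\bigvee_p\langle D_\#\rangle\langle D_{p_1}\rangle\cdots\langle D_{p_k}\rangle\langle D_\#\rangle\langle D_{p_{k+1}}\rangle\cdots\langle D_{p_{2k}}\rangle\mathbf{true},$$
where $p$ ranges over the words in $\{0,1,*\}^{2k}$ all of whose binary completions belong to $E$. Finally, define the co-safe formulas
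$$\mathrm{Now}(E)=(y\le1)\wedge[E],\qquad \mathrm{Step}(E)=(y>1)\vee\langle D_*\rangle\mathbf{true}\vee[E].$$

**Proposition 2.** Suppose that $y$ satisfies $\mathrm{Now}(E_0)$. Then its pulses begin with two cells lying in $E_0$. Moreover:

1. If $y$ satisfies $\Box\mathrm{Step}(E)$, its pulses form an infinite sequence of cells, and every consecutive pair lies in $E$. If it also satisfies $\Box\Diamond\mathrm{Now}(E')$, infinitely many pairs lie in $E'$. If it also satisfies $\Diamond\Box\mathrm{Step}(E')$, all but finitely many do.
2. If $y$ satisfies $\mathrm{Step}(E)\,\mathcal U\,\mathrm{Now}(E')$, its pulses begin with cells $0,\dots,N$, where $N\ge1$. The last pair lies in $E'$ and the earlier pairs lie in $E$.

*Proof.* Time $0$ ends a train of length zero, which gives the first assertion. Whenever $\mathrm{Step}(E)$ holds at the end of a train, the train can be extended. The successive ends cannot accumulate, since $y$ is continuous and rises from at most $1$ to at least $4$ between them. We thus obtain an infinite train in case 1, and a train ending at the witness of the until in case 2.

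If the pulse after such an end is a marker, then $\langle D_*\rangle\mathbf{true}$ fails there by uniqueness of heights. So $\mathrm{Step}(E)$ gives $[E]$. By induction, the pulses are grouped into cells and the pairs lie in $E$. The assertions about $E'$ follow because every time in the train with $y\le1$ ends a subtrain. ∎

### B. Relay machines

We use deterministic Turing machines with tape positions $0,1,2,\dots$ and a head that moves at every step. A tape symbol consists of a work symbol and a read-only *mark* in $\{\triangleright,\cdot,0,1\}$. Symbols with a mark other than $\cdot$ are *separators*.

**Definition 2.** A *relay machine* is such a machine with one modification: whenever the head moves left onto a separator, its state is replaced by a fixed state $\mathsf{ret}$.

Thus no information crosses a separator from right to left, except that the head has returned.

Configurations are written in an alphabet $\Gamma$ of *left letters* $\mu^-$, *head letters* $(q,\mu)$ and *right letters* $\mu^+$, where $\mu$ is a tape symbol and $q$ is a state. A transition $(q,\mu)\mapsto(q',\mu')$ that moves right or left gives, respectively, the *rules*
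$$(q,\mu)\,\nu^+\to\mu'^-\,(q',\nu),\qquad \nu^-\,(q,\mu)\to(q'',\nu)\,\mu'^+$$
for all symbols $\nu$. Here $q''=\mathsf{ret}$ if $\nu$ is a separator, and $q''=q'$ otherwise. Rules preserve marks.

An *$N$-configuration* is a word on positions $0,\dots,N$, with a separator at $N$, of one of two forms. Either it consists of left letters, one head letter and right letters, in this order, or it consists of left letters only. In the second case it is *waiting*.

A *truncated application* of a rule acts at positions $i,i+1$ with $i\le N$, ignoring position $N+1$ when $i=N$. Truncated applications, forwards or backwards, take $N$-configurations to $N$-configurations. The forward ones give each $N$-configuration **at most one successor**. For a waiting configuration this holds because its last letter $\nu^-$ can only become $(\mathsf{ret},\nu)$.

**Lemma 1.** Let a set $\mathcal W$ of $N$-configurations be connected under forward and backward truncated applications. Suppose that some $W^*\in\mathcal W$ has no successor. Then the forward run from any element of $\mathcal W$ reaches $W^*$ and stays in $\mathcal W$.

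*Proof.* Since successors are unique, the configurations whose runs reach $W^*$ form a connected component. This component is a tree rooted at $W^*$. A connected subset of a tree contains the path between any two of its vertices. ∎

We now describe the machines we need. A *program* is a partial computable function $P(v,w)$ of two binary words of equal positive length, with values in $\{\mathsf{skip},\mathsf{call},\mathsf{alarm}\}$. Given an infinite binary sequence $\alpha$, call a word $w$ *active* if
$$P(\alpha|i,w|i)\in\{\mathsf{call},\mathsf{alarm}\}\quad\text{for }1\le i\le|w|.$$

**Definition 3.** The sequence $\alpha$ is *viable* if it has infinitely many ones and $P(\alpha|(|w|+1),wc)$ is defined for every active $w$ and every $c\in\{0,1\}$. It is *good* if, in addition, there is no infinite binary sequence $\beta$ with all prefixes active and $P(\alpha|i,\beta|i)=\mathsf{alarm}$ for infinitely many $i$.

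An *initial tape* has blank work symbols, has the mark $\triangleright$ at position $0$ only, and has the head at $0$ in its initial state. Let $0=N_0<N_1<\cdots$ be its separators, and let $\alpha_\ell\in\{0,1\}$ be the mark at $N_\ell$ for $\ell\ge1$. *Segment* $\ell$ consists of positions $N_{\ell-1}+1,\dots,N_\ell$.

The machine $M_P$ starts by entering segment $1$ with the message "execute". It halts when it returns to position $0$. The head letters at position $0$ at these two moments are the *start letter* and the *final letter*. On entering segment $\ell$ from the left, it tags the first position of the segment and acts on the message carried in its state.

- If the message is a pair of bits, it appends the pair to a buffer in the segment and leaves to the left.
- If the message is "execute", it reads the buffer as a pair of words $(v,w)$. For $c=0$ and then $c=1$, it computes $P(v\alpha_\ell,wc)$. Unless the value is $\mathsf{skip}$, it sends $(v\alpha_\ell,wc)$ to segment $\ell+1$, one pair of bits at a time, and then sends "execute". After both values of $c$, it erases the segment and leaves to the left.

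Before sending a message, the machine saves its state at $N_\ell$. It resumes from this record when it returns in state $\mathsf{ret}$. The left letters recording that "execute" was sent after the value $\mathsf{alarm}$ are the *alarm letters*. If a segment is too short for its work, the machine halts there. The machine $M_P$ is computable from an index of $P$.

Let $R_\ell$ be the forward run of $N_\ell$-configurations from the initial tape. In this run, every message to segment $\ell+1$ is answered immediately. Call $R_\ell$ *complete* if it reaches the final letter.

**Lemma 2.**

1. If $R_\ell$ is complete, then $P(\alpha|(|w|+1),wc)$ is defined for all active $w$ with $|w|<\ell$ and both $c$. If $\alpha$ is viable, the $N_\ell$ can be chosen so that all runs are complete.
2. If all runs are complete, restricting $R_{\ell+1}$ to positions $0,\dots,N_\ell$ and deleting repetitions gives $R_\ell$.
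3. If all runs are complete, $R_\ell$ contains distinct waiting configurations $W_w$, one for each active $w$ of length $\ell$. The word $W_w$ extends $W_{w'}$ for every nonempty prefix $w'$ of $w$. It ends in an alarm letter exactly when $P(\alpha|\ell,w)=\mathsf{alarm}$. Every alarm letter in a configuration of a run is the last letter of a prefix of the form $W_w$.

*Proof.* By induction on $i\le\ell$, in a complete run $R_\ell$ segment $i$ receives "execute" once for each active $w$ of length $i-1$, with buffer $(\alpha|(i-1),w)$. It returns only after both values of $P$ have been computed. If $\alpha$ is viable, these finitely many tasks need finite space, and we make segment $i$ long enough. This proves 1.

A step of $R_{\ell+1}$ either leaves positions $0,\dots,N_\ell$ unchanged or is a forward truncated application on them. This proves 2.

For 3, let $W_w$ be the configuration just after segment $\ell$ sends "execute" for $w$. These configurations are distinct because a terminating deterministic run has no repetitions. At that moment each earlier segment $i$ is waiting on its "execute" for $w|i$, and positions up to $N_i$ do not change while it waits. Alarm letters are present only during such waits. ∎

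### C. Encoding rules by changes of single bits

Let $k$ be the number of letters plus the number of rules. A *block* is a pair $(\gamma,r)$, where $\gamma$ is a letter or $\varnothing$, and the *flag* $r$ is a rule or $\varnothing$. If $r$ is the rule $ab\to a'b'$, we require $\gamma\in\{a,\varnothing,a'\}$. A block is stored in $k$ bits as two indicator vectors, with $\varnothing$ stored as the zero vector.

A pair of blocks $(\gamma,r),(\gamma',r')$ is *legal* if both of the following hold:

- if $r=(ab\to a'b')$, then $r'=\varnothing$ and
$$(\gamma,\gamma')\in\{(a,b),\ (\varnothing,b),\ (\varnothing,\varnothing),\ (\varnothing,b'),\ (a',b')\}; \tag{4}$$
- if $r=r'=\varnothing$, then $\gamma'\ne\varnothing$.

A finite or infinite bit string is *legal* if it consists of blocks, all consecutive pairs are legal, and its first block is not $(\varnothing,\varnothing)$.

A legal string *decodes* to a word over $\Gamma$ as follows. If block $i$ is $(\varnothing,\,ab\to a'b')$, positions $i$ and $i+1$ decode to $a$ and $b$. Every other position decodes to its own letter, which is not $\varnothing$ by legality. The letter decoded at $i$ depends only on blocks $i-1$ and $i$.

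**Lemma 3.** If two legal strings with blocks $0,\dots,N$ differ in one bit, their decodings are equal or differ by one truncated application. Conversely, a rule application to a legal string without flags can be performed by six bit flips. The intermediate strings are legal and decode to the word before or after the application.

*Proof.* Suppose that the bit belongs to the flag of block $i$. Block $i-1$, if present, has no flag, since one string has a flag at $i$. Legality of the other string shows that the letter at $i$ is not $\varnothing$. The decodings are therefore equal.

Suppose that the bit belongs to the letter of block $i$. This letter is $\varnothing$ in one string, so block $j$ carries a flag $ab\to a'b'$ for some $j\in\{i-1,i\}$. In each string, positions $j,j+1$ decode to $ab$ or $a'b'$, truncated if $j=N$. The other positions decode identically.

For the converse, raise the flag, pass through the list (4), and lower the flag. ∎

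## IV. Realizability and Robust Undecidability

### A. Realizing an infinite search with bounded gain

The constructions below use the plant only through the next proposition, which is proved in the Appendix.

**Proposition 3 (Tracking).** Under Assumption 1, for every sufficiently small $T$ there are a rational affine function $y(x)$, a rational box $X_0$, positive rationals $\rho\le1/10$, $\delta^*$ and $\varepsilon$, an integer $H\ge1$, and a Lipschitz map $\kappa$ into $U$ with the following properties.

1. We have $y(X_0)=[-\rho,\rho]$, and $|y(x)-y(\tilde x)|\le\rho/2$ whenever $|x-\tilde x|\le\varepsilon$.
2. Let $\bar y$ linearly interpolate values $\bar y_i$ at times $iT$, where $\bar y_0=0$, $|\bar y_i|\le12$ and $|\bar y_{i+1}-\bar y_i|\le12/H$. Under $u_i=\kappa(x_i,\bar y_i,\bar y_{i+1})$, every trajectory of $\mathcal S_{\delta^*}$ exists for all time and satisfies $|y(x(t))-\bar y(t)|\le1/10$.

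Fix these data. Let $L$ label states by the inequalities in $y$ used in Section III-A, together with $y>-\rho$ and $y<\rho$.

For a program $P$, define the following sets of pairs of blocks for $M_P$:

- $E_{\rm leg}$ consists of the legal pairs.
- $E_{\rm first}$ consists of the legal strings of two blocks.
- $E_{\rm start}$ and $E_{\rm final}$ consist of those strings in $E_{\rm first}$ whose first position decodes to the start letter and to the final letter, respectively.
- $E_{\rm blank}$ consists of the legal pairs whose second position decodes to a right letter with blank work symbol and mark other than $\triangleright$.
- $E_{\rm sep}$, $E_{\rm one}$ and $E_{\rm calm}$ consist of the legal pairs whose second position decodes, respectively, to a letter with mark $0$ or $1$, to a letter with mark $1$, and to a letter that is not an alarm letter.

Put
$$\Phi(\psi,\psi')=\mathrm{Now}(E_{\rm first})\wedge\psi\wedge\big((y>-\rho)\vee(\mathrm{Now}(E_{\rm start})\wedge\psi')\big)\wedge\big((y<\rho)\vee\mathrm{Now}(E_{\rm final})\big),$$
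and define
$$\begin{aligned}
\varphi^{\rm c}_P&=\Phi\big(\mathrm{Step}(E_{\rm leg})\,\mathcal U\,\mathrm{Now}(E_{\rm sep}),\ \ \mathrm{Step}(E_{\rm blank})\,\mathcal U\,\mathrm{Now}(E_{\rm blank}\cap E_{\rm sep})\big),\\
\varphi^{\rm r}_P&=\Phi\big(\Box\mathrm{Step}(E_{\rm leg})\wedge\Box\Diamond\mathrm{Now}(E_{\rm one}),\ \ \Box\mathrm{Step}(E_{\rm blank})\big),\\
\varphi_P&=\varphi^{\rm r}_P\wedge\Diamond\Box\mathrm{Step}(E_{\rm calm}).
\end{aligned}$$
The first formula is co-safe and the second is a recurrence formula.

**Theorem 1 (Reduction).** Under Assumption 1 and with the data of Proposition 3, there is $K^*<\infty$ such that the following hold for every program $P$.

1. Let a continuous strategy realize $(\varphi,L)$ for $\mathcal S_0$. If $\varphi=\varphi_P^{\rm c}$, then $P(0,0)$ or $P(1,0)$ is defined. If $\varphi=\varphi_P^{\rm r}$, then $P$ has a viable sequence. If $\varphi=\varphi_P$, then $P$ has a good sequence.
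2. If $P$ has a good sequence, a strategy of gain $K^*$ realizes all three formulas, with labelling $L_\varepsilon$, for $\mathcal S_{\delta^*}$.

For part 2, infinitely many bit flips must occur as $y(0)$ crosses $[-\rho,\rho]$. Assigning a subinterval to each flip would require unbounded gain. The following lemma instead magnifies the initial value in stages, allowing an error at every stage.

Let $\Lambda$ be the odd function given by $-4z$ on $[0,1]$, by $-4$ on $[1,2]$, by $8z-20$ on $[2,3]$, and by $4$ on $[3,\infty)$. Call a real sequence $z=(z_0,z_1,\dots)$ *admissible* if $|z_{i+1}-\Lambda(z_i)|\le1$ for all $i$.

**Lemma 4 (Amplification).** Let $\omega$ be an infinite bit string. Let $\mathcal F$ be a countable linearly ordered set of bit flips in which each bit is flipped finitely often. For an initial segment $I\subset\mathcal F$, let $\omega(I)$ be the result of performing the flips in $I$. There are $1$-Lipschitz functions $\chi_j(z)\in[0,1]$, each depending on finitely many coordinates, such that for every admissible $z$:

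1. at most one $\chi_j(z)$ lies in $(0,1)$, and replacing that entry, if there is one, by either bit gives a string of the form $\omega(I)$;
2. $\chi(z)=\omega$ if $z_0\le-3$, and $\chi(z)=\omega(\mathcal F)$ if $z_0\ge3$.

*Proof.* Order finite and infinite words over $\{-1,1\}$ lexicographically, padding the finite ones with zeros. The finite words form a countable dense order without endpoints. We may therefore identify $\mathcal F$, as an ordered set, with a subset of them.

If $i$ is the first index with $|z_i|<1$, define the *position* of $z$ to be $(\operatorname{sgn}z_0,\dots,\operatorname{sgn}z_{i-1})$. If there is no such index, the position is the infinite sign sequence. For a finite word $p$, let $\theta_p(z)$ be $1$, $(1+z_{|p|})/2$ or $0$ according as $p$ precedes, equals or follows the position. It depends only on $z_0,\dots,z_{|p|}$. If $p_1<p_2<\cdots$ are the finitely many flips of bit $j$, set
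$$\chi_j=\omega_j+(1-2\omega_j)(\theta_{p_1}-\theta_{p_2}+\theta_{p_3}-\cdots).$$
Property 1 is immediate. In an admissible sequence, each of the inequalities $z_i\le-3$ and $z_i\ge3$ persists at all later indices. This gives property 2.

Suppose that all flips of bit $j$ have length at most $d$. Let $z,\tilde z$ be admissible and differ by at most $\eta\le1$ in coordinates $0,\dots,d$. If, in each of these coordinates, both are at least $1$ or both are at most $-1$, then $\chi_j(z)=\chi_j(\tilde z)$.

Otherwise, let $i$ be the first exception and let $p$ be the common sign word of length $i$. One of $z_i,\tilde z_i$ lies in $(-1,1)$, so both lie in $(-2,2)$. If $z_i\in[1,2)$, all later entries of $z$ are at most $-3$. Its position is then $(p,1,-1,-1,\dots)$, and no finite word lies between this position and $p$. The case $z_i\in(-2,-1]$ is symmetric.

Thus, for both sequences, $\theta_{p'}=1$ for $p'<p$ and $\theta_{p'}=0$ for $p'>p$. The value $\theta_p(z)$ is $(1+z_i)/2$ clipped to $[0,1]$, and likewise for $\tilde z$. Hence $|\chi_j(z)-\chi_j(\tilde z)|\le\eta/2$.

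Since $\chi_j$ takes values in $[0,1]$, it is $1$-Lipschitz on prefixes of admissible sequences. Extend it to $\mathbb R^{d+1}$ with the same constant by McShane's formula, and clip it to $[0,1]$. ∎

*Proof of Theorem 1, part 1.* Choose a segment in $X_0$, parametrized by $s\in[-1,1]$, on which $y=s\rho$. Let $y_s$ be the output of the nominal closed loop from the point $s$. The strategy is continuous and $f$ is locally Lipschitz, so $y_s$ depends continuously on $s$, uniformly on bounded time intervals.

*Step 1: the tapes form a connected set.* Take $\ell=1$ for $\varphi_P^{\rm c}$, and any $\ell\ge1$ for the other two formulas. By Proposition 2, each $y_s$ begins with finitely many cells whose roundings are all legal and whose decodings contain at least $\ell$ marks in $\{0,1\}$. These roundings are connected by single flips. By Lemma 3, the decoded marks do not depend on the rounding. Let $N(s)$ be the position of the $\ell$th mark in $\{0,1\}$, and let $\Omega_s$ be the set of roundings of cells $0,\dots,N(s)$.

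Fix $s$ and a train of $y_s$ covering these cells. For $s'$ near $s$, the signals differ by at most $1/2$ up to the end of this train. By Proposition 1, their cells $0,\dots,\min(N(s),N(s'))$ have a common rounding. Its decoding contains $\ell$ marks in $\{0,1\}$. Hence $N(s')=N(s)$ and $\Omega_s\cap\Omega_{s'}\ne\emptyset$.

Since $[-1,1]$ is connected, $N(s)$ is a constant $N_\ell$, and $\bigcup_s\Omega_s$ is connected by single flips. By Lemma 3, the set $\mathcal W_\ell$ of its decodings is connected by truncated applications.

*Step 2: this set contains the run.* The clause for $y(0)=-\rho$ shows that $\mathcal W_\ell$ contains a prefix of an initial tape. Consequently, all its elements are $N_\ell$-configurations with the same marks. The clause for $y(0)=\rho$ shows that one of them contains the final letter and so has no successor. By Lemma 1,
$$R_\ell\text{ is complete and is contained in }\mathcal W_\ell. \tag{5}$$
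For $\varphi_P^{\rm c}$, Lemma 2 shows that $P(\alpha_1,0)$ is defined. For the other formulas, (5) holds for all $\ell$, and the sequence $\alpha$ of marks has infinitely many ones. So $\alpha$ is viable.

*Step 3: every branch is tested.* Let the formula be $\varphi_P$, and suppose that $\beta$ witnesses that $\alpha$ is not good. By (5) and Lemma 2, for each $\ell$ there are a parameter $s_\ell$ and a rounding $\omega^\ell$ of $y_{s_\ell}$ whose decoding begins with $W_{\beta|\ell}$. Pass to a subsequence along which $s_\ell\to s$ and $\omega^\ell\to\omega$ bit by bit.

Each height is continuous in $s$ by Proposition 1, and (3) is a closed condition. Thus $\omega$ is a rounding of $y_s$. The words $W_{\beta|\ell}$ extend one another, so the decoding of $\omega$ extends all of them. It contains infinitely many alarm letters. This contradicts $\Diamond\Box\mathrm{Step}(E_{\rm calm})$ and Proposition 2. ∎

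*Proof of Theorem 1, part 2.* Let $\alpha$ be good. By Lemma 2, choose an initial tape with marks $\alpha$ on which all runs are complete. Let $\omega$ be its encoding without flags.

*Step 1: ordering the flips.* Let $J_\ell$ be the ordered set of steps of $R_\ell$ that apply a whole rule within positions $0,\dots,N_\ell$. By Lemma 2, it is an ordered subset of $J_{\ell+1}$, consisting of the steps within these positions. In $\bigcup_\ell J_\ell$, replace each step by its six flips from Lemma 3. This gives a countable linear order $\mathcal F$. Flips in blocks $0,\dots,N_\ell$ come only from $J_{\ell+1}$, so each bit is flipped finitely often.

Let $I$ be an initial segment of $\mathcal F$. On blocks $0,\dots,N_\ell$, the string $\omega(I)$ agrees with the encoding of a configuration of $R_{\ell+1}$, possibly with one rule application in progress. These blocks are therefore legal and decode to a configuration of $R_\ell$.

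It follows that $\omega(I)$ is legal and has the marks of the initial tape. Its decoding has finitely many alarm letters. Otherwise, by Lemma 2, it would have infinitely many prefixes $W_w$ ending in alarm letters. The corresponding words $w$ would be prefixes of one sequence $\beta$, contrary to the goodness of $\alpha$. Finally, the decoding of $\omega(\mathcal F)$ begins with the final letter. Apply Lemma 4 to obtain the functions $\chi_j$.

*Step 2: the strategy.* Divide time into slots of length $2HT$. In each slot, the reference $\bar y$ moves linearly from $0$ to an *amplitude* at the midpoint, and back to $0$. Put $z_0=6y(x_0)/\rho$. There are three kinds of slot:

- A marker slot has amplitude $12$.
- The data slot for bit $j$ has amplitude $5+4\chi_j(z)$.
- The $i$th auxiliary slot, $i\ge0$, has amplitude $\Lambda(z_i)/10$. We define $z_{i+1}$ to be ten times the measured value of $y$ at its midpoint.

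Fix a schedule that starts with a marker and lists the marker and data slots cell by cell. Before the slot for bit $j$, insert finitely many auxiliary slots so that the arguments of $\chi_j$ are available. Apply $u_i=\kappa(x_i,\bar y_i,\bar y_{i+1})$.

Each $z_i$ is one of two fixed affine functions of a single sample. The function $\Lambda$ is $8$-Lipschitz and every $\chi_j$ is $1$-Lipschitz. Hence the strategy has a gain $K^*$ that depends only on $y$, $\rho$ and $\kappa$. All amplitudes lie in $[-2/5,12]$, so Proposition 3 gives $|y-\bar y|\le1/10$. In particular, the measured values $z_i$ satisfy the admissibility inequalities, and the conclusions of Lemma 4 apply.

*Step 3: the formulas hold.* Passing from $L$ to $L_\varepsilon$ tightens each threshold by at most $\rho/2\le1/20$. Consider a time with $\bar y<5/2$, and suppose that the next peak above $5/2$ has amplitude in $[D^-+1,D^+-1]$. Then $\langle D\rangle\psi$ holds under $L_\varepsilon$, provided that $\psi$ holds at the end of that slot. The witnesses are the upward crossing of $5/2$, the peak, the downward crossing, and the end of the slot.

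Write $*$ in place of a fractional $\chi_j$. It follows that $\mathrm{Now}(E)$ holds at the start of a marker slot whenever all completions of the next two cells belong to $E$. If $y>1$ fails under $L_\varepsilon$, then $\bar y<5/2$. So $\mathrm{Step}(E)$ holds whenever this condition on completions holds for every pair of cells whose first peak is still to come.

By Lemma 4, there are at most two completions, both of the form $\omega(I)$. Step 1 therefore gives
$$\mathrm{Now}(E_{\rm first}),\quad\Box\mathrm{Step}(E_{\rm leg}),\quad\Box\Diamond\mathrm{Now}(E_{\rm one}),\quad\Diamond\Box\mathrm{Step}(E_{\rm calm}).$$
If $y>-\rho$ fails at time $0$ under $L_\varepsilon$, then $z_0\le-3$ and $\chi=\omega$. This gives $\mathrm{Now}(E_{\rm start})$ and $\Box\mathrm{Step}(E_{\rm blank})$. If $y<\rho$ fails, then $z_0\ge3$ and $\chi=\omega(\mathcal F)$, which gives $\mathrm{Now}(E_{\rm final})$.

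Thus $\varphi_P$ and $\varphi_P^{\rm r}$ hold. So does $\varphi_P^{\rm c}$, with the start of cell $N_1-1$ as the witness of its two outer untils. ∎

### B. Robust undecidability

**Theorem 2 (Robust undecidability).** Let Assumption 1 hold, let $T$ be sufficiently small, and fix $X_0,L,\varepsilon,\delta^*,K^*$ as above. For every $\Sigma^1_2$ set $Y$ there is a computable map $e\mapsto\varphi_e$ such that:

- if $e\in Y$, a strategy of gain $K^*$ realizes $(\varphi_e,L_\varepsilon)$ for $\mathcal S_{\delta^*}$;
- if $e\notin Y$, no continuous strategy realizes $(\varphi_e,L)$ for $\mathcal S_0$.

The formulas can be chosen to be recurrence formulas if $Y\in\Sigma^1_1$, and co-safe if $Y\in\Sigma^0_1$. Hence Problem 1 is hard for the respective classes for every fixed $0\le\delta_1<\delta_2\le\delta^*$ and $K\in[K^*,\infty]$.

*Proof.* In each case we construct a program $P$ from $e$ and apply Theorem 1.

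If $Y\in\Sigma^0_1$, let $P$ enumerate $Y$ and return $\mathsf{skip}$ when $e$ appears. If $e\in Y$, the sequence $111\dots$ is good. Otherwise $P$ is nowhere defined. Take $\varphi_e=\varphi_P^{\rm c}$.

For the other cases, let the word $0^{g_1}1\cdots0^{g_j}10^i$ code $(g_1,\dots,g_j)$. Sequences with infinitely many ones then code the elements of $\mathbb N^{\mathbb N}$. Let $Q$ be as in (2).

If $Y\in\Sigma^1_1$, let $P(v,w)=\mathsf{call}$ if $Q(e,\cdot)$ holds for every prefix of the sequence coded by $v$. Leave it undefined otherwise. A sequence is viable exactly when it codes a witness $g$ in (2), and every viable sequence is good. Take $\varphi_e=\varphi_P^{\rm r}$.

If $Y\in\Sigma^1_2$, let $v,w$ code $g,g'$, and let $j(v,w)$ be the smaller of their numbers of ones. Put $P(v,w)=\mathsf{alarm}$ if deleting the last bits of $v$ and $w$ decreases $j(v,w)$, and $Q(e,g|j,g'|j)$ fails for all $j\le j(v,w)$. Put $P(v,w)=\mathsf{call}$ otherwise.

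Every $\alpha$ coding some $g\in\mathbb N^{\mathbb N}$ is then viable. A sequence $\beta$ produces infinitely many alarms exactly when it codes a function $g'$ for which $Q(e,g|j,g'|j)$ fails for all $j$. So $\alpha$ is good exactly when $g$ is a witness in (2). Take $\varphi_e=\varphi_P$. ∎

**Remark 2.** One discontinuity makes all these instances realizable. If $y(0)<0$, track the reference encoding the start letter followed by blank right letters with mark $1$. Otherwise, track the same reference with the final letter in place of the start letter. Both references are eventually periodic. The verification in Step 3 of the proof of part 2 shows that this strategy realizes $(\varphi_e,L_\varepsilon)$ for $\mathcal S_{\delta^*}$.

**Remark 3.** Part 1 of Theorem 1 uses only continuous dependence of the output on the initial state. When $e\notin Y$, it therefore also excludes continuous strategies with any other sampling period, and locally Lipschitz dynamic feedback in continuous time with a fixed initial controller state.

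The lower bounds are exact.

**Theorem 3 (Robust undecidability II).** Under Assumption 2, Problem 1 is $\Sigma^0_1$-complete for co-safe formulas, $\Sigma^1_1$-complete for recurrence formulas, and $\Sigma^1_2$-complete for all formulas. If Assumption 1 also holds, this remains true when everything except the formula is fixed as in Theorem 2.

*Proof.* Hardness follows from Theorem 2; Section V gives a plant satisfying both assumptions. We construct solving sets in the stated classes.

Gronwall's inequality gives computable times $0=\tau_0<\tau_1<\cdots\to\infty$ such that every trajectory of $\mathcal S_{\delta_1}$ moves by at most $\varepsilon/4$ on each $[\tau_i,\tau_{i+1}]$. For a trajectory $x$, let $\hat x(t)=x(\tau_i)$ on $[\tau_i,\tau_{i+1})$. Let $L'$ assign a proposition to a state if its distance from the set where the proposition fails exceeds $\varepsilon/2$. Then
$$L_\varepsilon(x(t))\subset L'(\hat x(t))\subset L(x(t)).$$
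Since formulas contain no negations,
$$x\models(\varphi,L_\varepsilon)\ \Longrightarrow\ \hat x\models(\varphi,L')\ \Longrightarrow\ x\models(\varphi,L). \tag{6}$$
By induction, the truth of each subformula on $\hat x$ is constant on each $[\tau_i,\tau_{i+1})$ and is given by the discrete-time semantics.

We use standard facts of computable analysis [24]. Strategies of gain $K$ form a computable Polish space under locally uniform convergence for each history length. Let $Z$ be the effectively compact space of pairs $(x_0,\Delta)$, where $x_0\in X_0$ and $\Delta:[0,\infty)\to\mathbb R^n$ is $\delta_1$-Lipschitz with $\Delta(0)=0$. Controlled trajectories are the solutions of
$$x(t)=x_0+\int_0^tf(x,u)\,dt'+\Delta(t).$$
By Picard iteration, they depend computably on $\sigma$ and on $\zeta=(x_0,\Delta)\in Z$.

Let $G(\sigma,\zeta)$ state that $\hat x\models(\varphi,L')$. This predicate is arithmetical. The propositions of $L'$ are effectively open, so $G$ is $\Sigma^0_1$ for co-safe formulas. Recurrence formulas are built from co-safe ones by $\wedge$, $\vee$ and $\mathcal R$, so for them $G$ is $\Pi^0_2$. These descriptions are uniform in the instance.

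By (6), the instances satisfying $\exists\sigma\,\forall\zeta\ G(\sigma,\zeta)$ form a solving set. This set is $\Sigma^1_2$. Universal quantification over an effectively compact space preserves $\Sigma^0_1$ and $\Pi^0_2$. The set is therefore $\Sigma^1_1$ for recurrence formulas. For co-safe formulas, the successful strategies form an effectively open set. Searching a computable dense sequence shows that its nonemptiness is $\Sigma^0_1$. ∎

The last result concerns the controllers themselves.

**Theorem 4 (No computable controller).** Under Assumptions 1 and 2, with the data of Theorem 2, there is a recurrence formula $\varphi$ such that:

- a strategy of gain $K^*$ realizes $(\varphi,L_\varepsilon)$ for $\mathcal S_{\delta^*}$;
- no continuous strategy that realizes $(\varphi,L)$ for $\mathcal S_0$ is computable, even from a hyperarithmetical oracle.

*Proof.* By a theorem of Kleene [23, Ch. 16], some computable tree of finite sequences of integers has an infinite branch but no hyperarithmetical one. Use membership in this tree as $Q$ in the $\Sigma^1_1$ case of Theorem 2. This gives the first assertion.

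Let $\sigma$ be a continuous strategy realizing $(\varphi,L)$. In the proof of Theorem 1, choose the segment with rational endpoints. The output $y_{-1}$ is then computable from $\sigma$, and its marks code a branch of the tree.

At a time with $y_{-1}<2$, the number of earlier pulses is the largest number of earlier rational times with $y_{-1}>3$ that are separated by rational times with $y_{-1}<2$. The heights, and hence the marks, are therefore arithmetical in $y_{-1}$. If $\sigma$ were hyperarithmetical, the branch would be as well. ∎

## V. Example

**Example 1 (Scalar integrator).** Consider
$$x'=u+d,\qquad |u|\le13,\quad |d|\le0.1,\quad |x(0)|\le0.1,\quad T=1.$$
Take $y=x$, $\rho=0.1$, $\varepsilon=0.05$ and $H=1$. Let $u_i$ be $\bar y_{i+1}-x_i$, clipped to $[-13,13]$. If $|x_i-\bar y_i|\le0.1$, the clipping is inactive, and for $\theta\in[0,1]$,
$$|x(i+\theta)-\bar y(i+\theta)|\le(1-\theta)|x_i-\bar y_i|+0.1\,\theta\le0.1.$$
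So the conclusions of Proposition 3 hold with $\delta^*=0.1$.

Each $z_i$ is $60$-Lipschitz in the history, so each amplitude is $240$-Lipschitz. We may take $K^*=241$. The labels are twelve half-lines, and the constructed trajectories stay in $[-1,13]$. With these numbers fixed, distinguishing the formulas robustly realizable with gain $241$ from those that no continuous strategy realizes, even without disturbance, is $\Sigma^1_2$-complete.

## VI. Conclusions

Robust decidability of sampled-data control depends on the freedom to use discontinuous controllers. Under Assumption 2, requiring continuity or a gain bound makes the problem complete for $\Sigma^0_1$, $\Sigma^1_1$ or $\Sigma^1_2$, according to the class of formulas. The lower bounds hold for every fixed plant satisfying Assumption 1. Theorem 4 shows that no family of computable continuous controllers, such as neural networks with rational weights, is robustly complete for the specifications that bounded-gain controllers can realize.

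The strategies in the two higher lower bounds use unbounded memory, and the gain $K^*$ depends on the plant. We have not determined the complexity for gains below $K^*$ or for a single initial state.

## Appendix

### A. Linear temporal logic

For a signal $x$ and a labelling $L$, a proposition holds at $t$ if it belongs to $L(x(t))$. The connectives have their usual meaning, and the temporal operators are interpreted as follows.

- $\psi_1\,\mathcal U\,\psi_2$ holds at $t$ if $\psi_2$ holds at some $t'\ge t$ and $\psi_1$ holds throughout $[t,t')$.
- $\psi_1\,\mathcal R\,\psi_2$ holds at $t$ if, for every $t'\ge t$, either $\psi_2$ holds at $t'$ or $\psi_1$ holds somewhere in $[t,t')$.

We abbreviate $\Diamond\psi=\mathbf{true}\,\mathcal U\,\psi$ and $\Box\psi=\mathbf{false}\,\mathcal R\,\psi$. We write $x\models(\varphi,L)$ if $\varphi$ holds at $0$. The discrete-time semantics is the same with integer times.

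### B. Proof of Proposition 3

The kernel of $[A\ B]$ has dimension at least $m$, while $\dim\ker B<m$. Hence $Av+Bw=0$ for some $v\ne0$ and some $w$. Choose a rational row vector $c$ with $cv\ne0$, and rescale $(v,w)$ so that $cv=1$.

Choose $F$ such that $A+BF$ is Hurwitz. For small $T$, the matrix
$$e^{AT}+\int_0^Te^{At}\,dt\;BF=I+T(A+BF)+O(T^2) \tag{7}$$
has spectral radius less than one. Fix such a $T$.

For a scale $\lambda>0$ and $t\in[iT,(i+1)T)$, put
$$e(t)=\frac{x(t)-x^*}{\lambda}-v\bar y_i,\qquad u_i=u^*+\lambda\big(w\bar y_i+Fe(iT)\big).$$
Define $\kappa$ by clipping this input to a fixed box in $U$ with $u^*$ in its interior. For small $\lambda$, the clipping is inactive as long as $|e|\le1$. During that time,
$$e'=Ae+BFe(iT)+p(t),\qquad |p(t)|\le o(1)+\delta^*/\lambda,$$
where $o(1)$ is the scaled linearization error as $\lambda\to0$. At sampling times, $e$ jumps by $-v(\bar y_{i+1}-\bar y_i)$. By (7) and variation of constants, there is a constant $C\ge1$, independent of $\lambda$, such that
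$$|e(t)|\le C\Big(|e(0)|+12/H+\operatorname*{ess\,sup}_{[0,t]}|p|\Big). \tag{8}$$

Choose a rational $\eta>0$ with
$$3C\eta<1,\qquad (3C+1)\|c\|_1\eta+\eta\le1/10.$$
Take $H\ge12/\eta$. Take a rational $\lambda$ so small that the clipping is inactive and the linearization error is at most $\eta/2$ while $|e|\le1$. Choose a rational point $x^\circ$ within $\lambda\eta/2$ of $x^*$, and set
$$X_0=x^\circ+\tfrac{\lambda\eta}{2}\mathbb B,\quad y(x)=\frac{c(x-x^\circ)}{\lambda},\quad\rho=\frac{\|c\|_1\eta}{2},\quad\delta^*=\frac{\lambda\eta}{2},\quad\varepsilon=\frac{\lambda\eta}{4}.$$

Property 1 is immediate. Each of the three terms in (8) is at most $\eta$ while $|e|\le1$. Hence $|e|\le3C\eta<1$, so the bound persists and the trajectory exists for all time. Finally,
$$|y(x(t))-\bar y(t)|\le\|c\|_1|e(t)|+\frac{\|c\|_1\eta}{2}+|\bar y_i-\bar y(t)|\le\frac1{10}.$$
The state stays within $\lambda(1+12|v|)$ of $x^*$, and $\lambda$ can be taken arbitrarily small, as used in Remark 1. ∎
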